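# Factorization Machines with Cached Regularizers: How Closely Can the ℓ1 Norm of Feature Interactions Be Bounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorization machine (FM) of rank $k$ represents its feature interaction weights as $PP^\top$. Atarashi, Oyama and Kurihara select interactions by penalizing an upper bound of $\|PP^\top\|_1$ that is cheap to maintain, because it depends on $P$ only through a few cached sums over rows. Their bounds can exceed $\|PP^\top\|_1$ by a factor $k$. We determine, up to powers of $\log k$, the best factor attainable with $M\le e^{ck}$ continuous cached sums, when the bound must hold for every $P$ and every number of features. With $O(k)$ sums, the factor $k$ is optimal. It falls to $\sqrt k$ at $M=k^2$, and then decreases only like $\sqrt k/(\log M)^{5/8}$ until it becomes constant. In particular, a factor of 2 requires $\exp(\Omega(k^{4/5}))$ sums, and $\exp(O(k^{4/5}\log^2k))$ sums suffice. The lower bounds assume neither convexity nor any limit on computation.

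## 1 Introduction

Factorization machines (FMs) [12] assign the weight $\langle p_i,p_j\rangle$ to the interaction of features $i$ and $j$, where $p_1,\dots,p_d$ are the rows of $P\in\mathbb R^{d\times k}$. The natural penalty for selecting interactions is the entrywise norm $\|PP^\top\|_1$. It has $d^2$ terms, however, whereas FMs are valued for costs that are linear in $d$.

Atarashi, Oyama and Kurihara [1] replace this penalty by two upper bounds, the triangle inequality (TI) and Cauchy–Schwarz (CS) regularizers. Their coordinate descent algorithms cache $k$ sums over rows for TI and one sum for CS. After changing a row, they repair these sums without reading any other row. Both regularizers are within a factor $k$ of $\|PP^\top\|_1$. We call such a factor the *distortion*.

We ask how much the distortion can be reduced by caching other sums, or more of them. We allow any $M$ continuous functions of a row and any rule for combining their sums. As in [1], the bound must hold for every $P$ and every $d$. Table 1 gives the answer, which has two main consequences.

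- At their own cache size, the regularizers of [1] are optimal up to logarithms.
- No polynomial number of sums achieves distortion $k^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.

**Table 1.** The least distortion $\alpha(k,M)$ for large $k$. Here $c>0$ is an absolute constant.

| Cached sums | $\alpha(k,M)-1$, up to powers of $\log k$ | Attained by |
|---|---|---|
| $1\le M\le k$ | $k$ | CS; also TI at $M=k$ [1] |
| $k\le M\le k^2$ | $k^{3/2}/\sqrt M$ | Theorem 8 |
| $k^2\le M\le \exp(k^{4/5})$ | $\sqrt k/(\log M)^{5/8}$ | Theorems 8 and 9 |
| $\exp(k^{4/5})\le M\le e^{ck}$ | $k/(\log M)^{5/4}$ | Theorem 9 |

Section 2 recalls the existing regularizers, and Section 3 defines the class that we study. Sections 4 and 5 give the lower bounds and the matching constructions. Section 6 treats variants, Section 7 discusses earlier work, and Section 8 concludes. The longer proofs are in Appendix A.

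**Notation.** We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $\|\cdot\|$ for the Euclidean or Frobenius norm. The $s$-th column of $P$ is $p_{:,s}$, and $\mathbb S$ is the unit sphere of $\mathbb R^k$, $k\ge2$. The letters $c,C,k_0$ denote positive absolute constants, which may change between occurrences.

## 2 Factorization Machines and Upper Bound Regularizers

An FM predicts $\langle w,x\rangle+\sum_{i<j}\langle p_i,p_j\rangle x_ix_j$. The interaction penalty of [1] is $\Omega_*(P)=\sum_{i<j}|\langle p_i,p_j\rangle|$. Adding weight decay gives
$$\Gamma(P):=\|PP^\top\|_1=2\Omega_*(P)+\|P\|^2 .$$
The TI and CS regularizers are the following upper bounds of $\Gamma$:
$$R_{\rm TI}(P)=\sum_{s=1}^k\Big(\sum_{j=1}^d|p_{j,s}|\Big)^2,\qquad R_{\rm CS}(P)=\Big(\sum_{j=1}^d\|p_j\|\Big)^2 .$$
The inner sums are the cached quantities.

For a finite nonnegative measure $\mu$ on $\mathbb S$, we also write
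$$\Gamma(\mu)=\iint|\langle x,y\rangle|\,d\mu(x)\,d\mu(y).$$
If $\mu$ puts mass $\|p_j\|$ at $p_j/\|p_j\|$ for each nonzero row, then $\Gamma(\mu)=\Gamma(P)$. Every probability measure satisfies
$$\Gamma(\mu)\ge\Big\|\int xx^\top d\mu\Big\|^2\ge\frac1k. \tag{1}$$

## 3 Cached Regularizers

### 3.1 Cache Size and Distortion

**Definition 1.** An *$M$-cache regularizer* is a function of the form
$$R(P)=F_d\Big(\sum_{j=1}^d\phi(p_j)\Big),$$
where $\phi:\mathbb R^k\to\mathbb R^M$ is continuous and independent of $d$, and the functions $F_d$ are arbitrary. It has *distortion $\alpha$* if $\Gamma(P)\le R(P)\le\alpha\Gamma(P)$ for all $d$ and all $P\in\mathbb R^{d\times k}$. The infimum of the attainable distortions is $\alpha(k,M)$.

Throughout, let
$$\Delta=\frac{k}{(\log (kM))^{5/4}}.$$

**Theorem 2.** Let $k\ge k_0$ and $1\le M\le e^{ck}$, and put
$$H=\frac{k}{\sqrt{1+M/k}}+\min\{\Delta,\sqrt\Delta\}.$$
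Then
$$c(\log k)^{-7/4}H\le\alpha(k,M)-1\le C(\log k)^{5/2}H .$$

Theorems 6 and 9 below give the following more precise bounds for large caches.

**Corollary 3.** Let $k\ge k_0$. The least cache size $M$ that attains a prescribed distortion satisfies $cT\le\log M\le CT\log^2k$, where

- $T=(k/\alpha^2)^{4/5}$ for distortion $\alpha\in[2,\sqrt k/\log k]$;
- $T=(k/\varepsilon)^{4/5}$ for distortion $1+\varepsilon$ with $\varepsilon\in[k^{-1/4},1]$.

### 3.2 What Must the Caches Distinguish?

Fix an $M$-cache regularizer of distortion $\alpha$. Let $V$ be the space of functions on $\mathbb S$ spanned by $1,\phi_1,\dots,\phi_M$, with the supremum norm. For a signed measure $\tau$, put
$$\|\tau\|_V=\sup\Big\{\int h\,d\tau: h\in V,\ \|h\|_\infty\le1\Big\}.$$

We use the following case of a theorem of Seymour and Zaslavsky [13]. If $\lambda$ is a probability measure of full support on $\mathbb S$ and $\psi:\mathbb S\to\mathbb R^N$ is continuous, then for every sufficiently large $d$ there are $x_1,\dots,x_d\in\mathbb S$ with $\frac1d\sum_j\psi(x_j)=\int\psi\,d\lambda$.

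**Lemma 4.** If $\mu,\nu$ are probability measures on $\mathbb S$ and $\|\mu-\nu\|_V\le\eta\le1$, then
$$\Gamma(\nu)\le\alpha(\Gamma(\mu)+3\eta).$$

*Proof.* By the Hahn–Banach and Riesz theorems, some signed measure $\tau=\tau_+-\tau_-$ of total variation at most $\eta$ agrees with $\nu-\mu$ on $V$. Let $\sigma$ be uniform on $\mathbb S$ and let $\varepsilon>0$. The measures
$$\mu'=\mu+\tau_++\varepsilon\sigma,\qquad \nu'=\nu+\tau_-+\varepsilon\sigma$$
agree on $V$. In particular, they have the same mass $m$.

Choose a polynomial within $\varepsilon$ of $|u|$ on $[-1,1]$. Apply the Seymour–Zaslavsky theorem to $\mu'/m$ and $\nu'/m$, with $\psi$ consisting of $\phi$ and all monomials up to the degree of this polynomial. We obtain matrices $P,P'$ with the same number $d$ of unit rows and identical caches. The numbers $\Gamma(P)/d^2$ and $\Gamma(P')/d^2$ are within $2\varepsilon$ of $\Gamma(\mu')/m^2$ and $\Gamma(\nu')/m^2$, respectively.

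Now $\Gamma(P')\le R(P')=R(P)\le\alpha\Gamma(P)$. Letting $\varepsilon\to0$ gives
$$\Gamma(\nu)\le\Gamma(\nu+\tau_-)\le\alpha\Gamma(\mu+\tau_+)\le\alpha(\Gamma(\mu)+2\eta+\eta^2).\qquad\square$$

## 4 Lower Bounds for Cached Regularizers

### 4.1 Two Distributions with Nearly Equal Caches

Set
$$K=\lfloor k/2\rfloor,\quad n=\lceil64\log(5k^2(M+1))\rceil,\quad \theta=\frac1{80}\min\Big\{1,\frac{n^{5/8}}{\sqrt K}\Big\},\quad \xi=\frac\theta n .$$
For $k\ge k_0$ and $M\le e^{ck}$ we have $n\le K$, and hence $\xi\ge1/(80K)$.

**Lemma 5.** Let $k\ge k_0$ and $M\le e^{ck}$. There are random unit vectors $z^\pm$, with laws $\pi^\pm$, that have the following properties.

1. Each law is invariant under permutations and sign changes of the first $K$ coordinates. The numbers $a^\pm=\mathbb E|z_1^\pm|$ satisfy
$$a^-\le\min\{\xi/16,\ n^{1/4}/K\},\qquad a^+\ge\xi/8.$$
2. $\Gamma(\pi^-)\le3\sqrt n/K$ and $\Gamma(\pi^+)\ge\Gamma(\pi^-)-\xi/8$.
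3. For some orthogonal matrix $O$, the rotated laws satisfy $\|O\pi^+-O\pi^-\|_V\le k^{-2}$.

The first $K$ coordinates of $z^-$ are mostly zero, while those of $z^+$ are mostly small and nonzero. Their moments are matched, which hides the difference from polynomials of degree $n$. The other coordinates contain a block of $n$ random signs. After a random rotation, this block hides the difference from higher degrees too, and it adds little to $\Gamma$.

Replacing $\phi$ by $\phi\circ O$ preserves the distortion. We therefore assume that $O=I$.

### 4.2 Large Caches

**Theorem 6.** If $k\ge k_0$ and $1\le M\le e^{ck}$, then
$$\alpha(k,M)\ge1+c\min\{\Delta,\sqrt\Delta\}.$$

*Proof.* Let $\upsilon$ be uniform on the basis vectors $e_1,\dots,e_K$. Put $w=n^{-1/4}/4$ and $\mu^\pm=(1-w)\upsilon+w\pi^\pm$. Then
$$\Gamma(\mu^\pm)=\frac{(1-w)^2}K+2w(1-w)a^\pm+w^2\Gamma(\pi^\pm).$$
Lemma 5 gives $\Gamma(\mu^-)\le2/K$ and
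$$\Gamma(\mu^+)-\Gamma(\mu^-)\ge w\xi/16-w^2\xi/8\ge w\xi/32 .$$
Also, $\|\mu^+-\mu^-\|_V\le k^{-2}$ and $w\xi\ge K^{-5/4}/320$. For large $k$, Lemma 4 therefore yields
$$\alpha-1\ge\frac{w\xi/32-3k^{-2}}{2/K+3k^{-2}}\ge cKw\xi=\frac c{320}\min\Big\{\frac K{n^{5/4}},\frac{\sqrt K}{n^{5/8}}\Big\}.$$
Finally, $n\le C\log(kM)$. $\square$

### 4.3 Small Caches

Far fewer than $k^2$ sums also fail to detect low-dimensional structure. The signs of $z^+$ can be made to depend on about $M/k$ hidden bits with almost no effect on the caches. This increases $\Gamma$ and gives the next bound.

**Theorem 7.** If $k\ge k_0$ and $1\le M\le k^4$, then
$$\alpha(k,M)\ge\frac{ck}{(\log k)^{7/4}\sqrt{1+M/k}} .$$

Thus no regularizer with $O(k)$ caches improves the distortion of TI or CS by more than a factor $O((\log k)^{7/4})$.

## 5 Matching Upper Bound Regularizers

### 5.1 Block TI Regularizer

Let $1\le r\le k$, and split the columns into $\lceil k/r\rceil$ blocks of size at most $r$. Let $p_{j,b}$ be the part of row $j$ in block $b$. Omitting zero terms, define
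$$S_b=\sum_j\frac{p_{j,b}p_{j,b}^\top}{\|p_{j,b}\|},\qquad R_r(P)=\sum_b\operatorname{tr}(S_b)\|S_b\| .$$
For $r=1$ this is $R_{\rm TI}$.

**Theorem 8.** $R_r$ uses at most $k(r+1)/2$ caches and has distortion $\lceil k/r\rceil\sqrt r$.

*Proof.* The caches are the entries of the symmetric matrices $S_b$. By Cauchy–Schwarz,
$$\sum_{i,j}|\langle p_{i,b},p_{j,b}\rangle|\le\operatorname{tr}(S_b)\|S_b\|.$$
Summing over $b$ gives $\Gamma\le R_r$.

For the other direction, let $u_j=p_{j,b}/\|p_{j,b}\|$, with $u_j=0$ if $p_{j,b}=0$. The matrix $S_b$ is a submatrix of $\sum_jp_ju_j^\top$, so
$$\|S_b\|^2\le\sum_{i,j}\langle p_i,p_j\rangle\langle u_i,u_j\rangle\le\Gamma(P).$$
Now use $\operatorname{tr}(S_b)\le\sqrt r\|S_b\|$. $\square$

With a single block, the same inequalities show that $R_{\rm CS}\le k\Gamma$.

### 5.2 Local Moment Regularizer

**Theorem 9.** Let $t$ be an integer with $\log_2k\le t\le k^4$, and put $D=kt^{-5/4}$. There is a regularizer with at most $\exp(Ct\log^2k)$ caches and distortion $1+C\min\{D,\sqrt D\}$.

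The construction groups row directions by their images under linear maps of low rank. It caches the moments of degree at most $2t$ within each group. Two facts explain its accuracy. First, when $\Gamma$ is small, the row directions lie near a small set of centers.

**Lemma 10.** Let $\mu$ be a finitely supported probability measure on $\mathbb S$, and let $t\ge1$ be an integer. There is a set $\mathcal C\subset\mathbb R^k$ with $0\in\mathcal C$ and $|\mathcal C|\le k^{6t}$ such that
$$\int\operatorname{dist}(x,\mathcal C)\,d\mu(x)\le\sqrt{2k\Gamma(\mu)}\;t^{-1/4}.$$

Second, $2t$ moments determine an absolute mean on a scale $t$ times finer than the spread of the variable.

**Lemma 11.** Let real random variables $U,U'$ have equal moments through order $2t$. Suppose that $(\mathbb E|U-u_0|^{2t})^{1/(2t)}\le t\delta$ for some $u_0$, and put $G=\mathbb E|U|+3\cdot2^{-t}\delta$. Then
$$\mathbb E|U'|\le\min\{G+3\delta,\ 5G+\sqrt{10G\delta}\}.$$

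The product of the two gains, $t^{-1/4}$ and $t^{-1}$, accounts for the exponent $5/4$.

## 6 Extensions to Related Settings

**Other amounts of weight decay.** The lower bounds of Theorems 6 and 7 remain valid if the target $\Gamma$ in Definition 1 is replaced by $2\Omega_*+\lambda\|P\|^2$ for any fixed $\lambda\ge0$. The matrices in Lemma 4 have unit rows and $d$ can be arbitrarily large, so the diagonal vanishes after division by $d^2$. In particular, the lower bounds apply to $\Omega_*$ itself.

**A fixed number of features.** Suppose that $\phi(ap)=a\phi(p)$ for $a\ge0$, as holds for TI, CS and both of our constructions. Then the lower bounds hold even if the distortion is required at only one value $d\ge Ck^4M^2$.

To see this, replace $\mu,\nu$ in Lemma 4 by empirical measures of $N$ independent samples. The expected errors in $\Gamma$ are $O(N^{-1/2})$. The expected errors in $\|\cdot\|_V$ are at most $(M+1)N^{-1/2}$, by expansion in an Auerbach basis (recalled in Appendix A.1). Thus $N=O(k^4M^2)$ suffices to make all four errors at most $k^{-2}$.

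By Carathéodory's theorem, $\tau$ can be chosen with at most $M+2$ atoms. Represent an atom of mass $a$ at $x$ by the row $ax$, and pad with zero rows. This proves Lemma 4 with $3\eta$ replaced by $3\eta+Ck^{-2}$, which suffices for both theorems.

**Convex regularizers.** Let $k\ge2$ be a power of two, and let $Q$ be orthogonal with entries $\pm k^{-1/2}$. The matrix $\binom IQ$ has $\Gamma=2k+2k^{3/2}$. It is the midpoint of $\binom{2I}0$ and $\binom0{2Q}$, both of which have $\Gamma=4k$. For such $k$, every convex regularizer therefore has distortion at least $(1+\sqrt k)/2$, whatever its cache size. The example also shows that $\Gamma$ is not convex in general, contrary to a statement in Section 3.2 of [1].

## 7 Related Work

The closest work is [1]. It proves that a multiple of every squared quasi-norm bounds $\Omega_*$ from above, but does not study the best possible distortion. Balan and Jiang [2] minimize the TI expression over all factorizations of a given positive semidefinite matrix. Bandeira, Mixon and Steinerberger [3] show that, for $d\times d$ matrices, this minimum can exceed the entrywise $\ell_1$ norm by a factor $c\sqrt d$. Those results fix the regularizer and vary the factorization. We optimize over the regularizer and require accuracy at every factor $P$.

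Definition 1 is the sum pooling form of Deep Sets [16]. Wagstaff et al. [15] and Syed, Nambiar and Siegel [14] bound the pooled dimension needed for universal approximation. Zweig and Bruna [17] prove an exponential lower bound for a specially constructed pairwise function, with additive error and analytic activations. Our bounds concern the particular function $\|PP^\top\|_1$, cover large multiplicative errors, and allow continuous $\phi$ and arbitrary $F_d$.

The requirement of accuracy at every $P$ matters. For one fixed $P$, random Cauchy sketches estimate the norms $\|Pp_j\|_1$, and hence $\Gamma(P)$, cheaply. Li, Wang and Woodruff [8] study such subspace sketches and prove polynomial lower bounds on their bit size. Their summaries need not be sums of one fixed function of a row.

Several of our tools are established ideas. Moment matching for absolute values comes from Lepski, Nemirovski and Spokoiny [7] and Cai and Low [5]. Combining a witness against low degrees with spectral decay at high degrees follows Razborov's approach [11]. Lemma 10 uses Maurey's sampling argument [10] and is related to the entropy estimates for subspaces of $L_1$ in [4]. Theorem 9 uses Johnson–Lindenstrauss maps [6], reduced to a finite family in the manner of Newman [9].

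## 8 Conclusion

For $M\le e^{ck}$, we have determined up to powers of $\log k$ how closely $M$ continuous cached row sums can bound $\|PP^\top\|_1$ at every $P$. TI and CS are nearly optimal at their cache size. A block version of TI reaches distortion $\sqrt k$ with $O(k^2)$ caches, and constant distortion needs $\exp(k^{4/5+o(1)})$ caches.

These are worst-case statements about the penalty, and they do not address prediction error. Theorem 9 is an existence result, and we do not claim that its regularizer is practical. Whether block TI selects interactions well on data remains open.

## Appendix A Proofs

### A.1 The Two Distributions (Lemma 5)

**Scalar variables.** Consider the nodes $\mathcal A=\{0,\theta,\frac12,1,2,\dots,n\}$ with weights
$$\gamma_a=\prod_{a'\in\mathcal A\setminus\{a\}}|a^2-a'^2|^{-1}.$$
Assign the nodes alternately to $\mathcal A^-=\{0,\frac12,2,4,\dots\}$ and $\mathcal A^+=\{\theta,1,3,\dots\}$. A divided difference on $n+3$ points annihilates polynomials of degree at most $n+1$. Hence
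$$\sum_{a\in\mathcal A^-}\gamma_aa^{2i}=\sum_{a\in\mathcal A^+}\gamma_aa^{2i}\qquad(0\le i\le n+1).$$
Let $X^\pm$ take the values in $\mathcal A^\pm$ with probabilities proportional to $\gamma_a$. The case $i=0$ shows that the two normalizing constants are equal, and they are at least $\gamma_0$.

Wallis's product gives
$$\frac{\gamma_{1/2}}{\gamma_0}=\frac{\theta^2}{(\frac14-\theta^2)\prod_{j\le n}(1-\frac1{4j^2})}\le7\theta^2.$$
For $1\le j\le n$, we have
$$\frac{\gamma_j}{\gamma_0}=\frac{\theta^2}{2(j^2-\theta^2)(j^2-\frac14)}\cdot\frac{(n!)^2}{(n-j)!(n+j)!}.$$
The last fraction equals $\prod_{i=1}^j(1-\frac j{n+i})\le e^{-j^2/(2n)}$. Therefore
$$\Pr(X^\pm=a)\le\theta^2a^{-4}e^{-a^2/(2n)}\qquad(a\ge\tfrac12).$$
Summing this bound, and treating $a=\theta$ separately, gives
$$\mathbb EX^-\le10\theta^2,\quad \Pr(X^+=\theta)\ge\tfrac12,\quad \mathbb E(X^\pm)^2\le7\theta^2,\quad \mathbb Ee^{(X^\pm)^2/(2n)}\le1+\frac{4\theta^2}n. \tag{2}$$
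The last estimate uses $(e^u-1)e^{-u}\le u$.

**Unit vectors.** Let $v^\pm\in\mathbb R^K$ have independent coordinates, each distributed as $X^\pm/(2n)$ times an independent uniform sign. All mixed moments of $v^+$ and $v^-$ of degree at most $n$ agree.

For either vector $v$, (2) gives $\mathbb Ee^{2n\|v\|^2}\le e^{4K\theta^2/n}\le e^{n/4}$. Since $(2u)^n\le e^{-n/2}e^{2nu^2}$ for $u\ge0$, it follows that
$$\mathbb E\big[(2\|v\|)^n\,\mathbf 1\{\|v\|>\tfrac12\}\big]\le e^{-n/4}. \tag{3}$$
Put $\tilde v=v$ if $\|v\|\le\frac12$, and $\tilde v=0$ otherwise.

Among the remaining $k-K$ coordinates, fix $\lfloor K/n\rfloor$ disjoint blocks of size $n$. Independently of $v$, choose one block uniformly. Let $b$ have independent uniform entries $\pm n^{-1/2}$ in that block and zeros elsewhere. Define
$$z^\pm=\big(\tilde v^\pm,\ \sqrt{1-\|\tilde v^\pm\|^2}\;b\big).$$
Writing primes for independent copies, we have
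$$\Gamma_0:=\mathbb E|\langle b,b'\rangle|\le\frac{2\sqrt n}K,\qquad \Pr\big(|\langle b,b'\rangle|>\tfrac14\big)\le2e^{-n/32}. \tag{4}$$

**Property 1.** The invariances follow from the construction. By (2), $a^-\le5\theta^2/n\le\min\{\xi/16,n^{1/4}/K\}$. By (2) and (3), $a^+\ge\xi/4-e^{-n/4}\ge\xi/8$.

**Property 2.** We have
$$\Gamma(\pi^-)\le\Gamma_0+\mathbb E|\langle\tilde v^-,\tilde v^{-\prime}\rangle|.$$
The last term is at most $K(a^-)^2\le\sqrt n/K$, which proves the first claim. It is also at most $2\sqrt K\xi^2$, because the coordinates are centered and uncorrelated and $\mathbb E\tilde v_1^2\le2\xi^2$.

Averaging over the sign of $\tilde v^+$ and using Jensen's inequality gives
$$\Gamma(\pi^+)\ge\Gamma_0\big(\mathbb E\sqrt{1-\|\tilde v^+\|^2}\big)^2\ge\Gamma_0(1-4K\xi^2)\ge\Gamma_0-8\sqrt K\xi^2 .$$
Hence $\Gamma(\pi^-)-\Gamma(\pi^+)\le10\sqrt K\xi^2\le\xi/8$, since $\sqrt K\xi\le1/80$.

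**Property 3.** Let $\tau=\pi^+-\pi^-$, and let $O$ be Haar distributed. Take a continuous $h$ with $\|h\|_\infty\le1$ and spherical harmonic components $h_\ell$. The addition formula gives
$$\mathbb E_O\Big(\int h(Oz)\,d\tau(z)\Big)^2=\sum_{\ell\ge0}\|h_\ell\|_{L_2(\sigma)}^2\iint G_\ell(\langle z,y\rangle)\,d\tau(z)\,d\tau(y). \tag{5}$$
Here $G_\ell$ is the Gegenbauer polynomial normalized by $G_\ell(1)=1$, so $|G_\ell|\le1$ on $[-1,1]$. We bound each double integral by $20e^{-n/32}$.

Suppose first that $\ell\le n$, and fix $y\in\mathbb S$. Since $b$ is symmetric,
$$q(v)=\mathbb E_b\,G_\ell\big(\langle(v,\sqrt{1-\|v\|^2}\,b),y\rangle\big)$$
is a polynomial in $v$ of degree at most $n$. It is bounded by 1 on the unit ball. Chebyshev's growth inequality, applied on lines through the origin, gives $|q(v)|\le(2\|v\|)^n$ whenever $\|v\|>\frac12$. By (3), truncation changes $\mathbb Eq(v^\pm)$ by at most $2e^{-n/4}$. The untruncated expectations are equal, so the double integral is at most $8e^{-n/4}$.

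Suppose next that $\ell>n$. Laplace's formula states that $G_\ell(u)=\mathbb E(u+i\sqrt{1-u^2}Z)^\ell$, where $Z$ is one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. For $|u|\le\frac12$, it gives
$$|G_\ell(u)|\le2^{-n/2}+\Pr(|Z|>\tfrac12)\le2^{-n/2}+2e^{-(k-1)/8}.$$
Under each of the four product laws, (4) shows that $|\langle z,y\rangle|>\frac12$ has probability at most $2e^{-n/32}$. This proves the claimed bound.

Since $\sum_\ell\|h_\ell\|^2_{L_2(\sigma)}\le1$, (5) implies $\mathbb E_O|\int h(Oz)\,d\tau|\le5e^{-n/64}$. Take an Auerbach basis of $V$. It consists of at most $M+1$ functions of norm one, and every function in the unit ball of $V$ has coefficients in $[-1,1]$. Therefore
$$\mathbb E_O\|O\tau\|_V\le5(M+1)e^{-n/64}\le k^{-2}.\qquad\square$$

### A.2 Lower Bound for Small Caches (Theorem 7)

Here $n=\Theta(\log k)$, and $a:=a^+$ satisfies $a^2K\ge cn^{-3/4}$. Choose an integer $r\le C(1+M/k)\log k$ such that
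$$rK\ge16(M+2)\log(9k),\qquad r\ge\max\{2,\ 144/(a^2K)\}.$$
Put $\beta=r^{-1/2}$ and $\lambda=\sin\beta\cos^{r-1}\beta$. Then $\lambda\ge1/(3\sqrt r)$ and $\tan^2\beta\le2/r\le1$. For $\omega,y\in\{\pm1\}^r$, expanding $\prod_j(\cos\beta+i\omega_jy_j\sin\beta)$ gives
$$\sin(\beta\langle\omega,y\rangle)=\lambda\sum_{|S|\text{ odd}}(-\tan^2\beta)^{(|S|-1)/2}\,\omega_Sy_S, \tag{6}$$
where $\omega_S=\prod_{j\in S}\omega_j$.

For $Y\in\{\pm1\}^{r\times K}$, let $\mathcal K_Y$ consist of the laws of random unit vectors $z$ that can be coupled with a uniform $\omega\in\{\pm1\}^r$ so that
$$\sum_{i\le r,\ j\le K}y_{i,j}\,\mathbb E[\omega_iz_j]\ge\tfrac12\lambda arK. \tag{7}$$
This set is convex.

**Every $\nu\in\mathcal K_Y$ has large $\Gamma$.** Put $\hat z_S=\mathbb E[\omega_Sz]$. Bessel's inequality gives $\sum_S\|\hat z_S\|^2\le1$. By (7) and Cauchy–Schwarz,
$$\sum_{|S|=1}\|\hat z_S\|^2\ge\lambda^2a^2rK/4\ge a^2K/36.$$
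Using an independent copy $(\omega',z')$ and (6), we obtain
$$\Gamma(\nu)\ge\mathbb E\big[\sin(\beta\langle\omega,\omega'\rangle)\langle z,z'\rangle\big]\ge\lambda\Big(\frac{a^2K}{36}-\frac2r\Big)\ge\frac c{n^{3/4}\sqrt r}. \tag{8}$$

**A decomposition of $\pi^+$.** For $Y'\in\{\pm1\}^{r\times K}$, define a law $\nu_{Y'}$ as follows. Draw $z\sim\pi^+$ and an independent uniform $\omega$. Replace the signs of $z_1,\dots,z_K$ by conditionally independent signs with means $\sin(\beta\langle\omega,y'_{:,j}\rangle)$.

By (6), the resulting vector satisfies $\mathbb E[\omega_iz_j]=\lambda ay'_{i,j}$. Thus $\nu_{Y'}\in\mathcal K_Y$ whenever $Y'$ and $Y$ differ in at most $rK/4$ entries. If $Y'$ is uniform, the new signs are independent and uniform. Hence $\mathbb E_{Y'}\nu_{Y'}=\pi^+$.

**Some $\mathcal K_Y$ contains a law within $1/k$ of $\pi^+$ in $\|\cdot\|_V$.** Suppose not. By convex separation, each $Y$ has a function $h_Y$ in the unit ball of $V$ with
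$$\int h_Y\,d(\nu-\pi^+)\ge1/k\qquad\text{for all }\nu\in\mathcal K_Y.$$
That ball has a $1/(4k)$-net of size at most $(9k)^{M+1}$. Hence there are a single $h$ in the ball and a set $\mathcal Y$ of density at least $(9k)^{-(M+1)}$ such that
$$\int h\,d(\nu-\pi^+)\ge1/(2k)\qquad\text{for all }Y\in\mathcal Y,\ \nu\in\mathcal K_Y.$$

By the bounded differences inequality, two subsets of $\{\pm1\}^N$ at Hamming distance at least $N/4$ have densities with product at most $e^{-N/16}$. The matrices farther than $rK/4$ from $\mathcal Y$ therefore have density at most $(9k)^{M+1}e^{-rK/16}\le1/(9k)$. It follows that
$$0=\mathbb E_{Y'}\int h\,d(\nu_{Y'}-\pi^+)\ge\Big(1-\frac1{9k}\Big)\frac1{2k}-\frac2{9k}>0,$$
a contradiction.

We have found a law $\nu$ that satisfies (8) and $\|\nu-\pi^-\|_V\le2/k$. Lemmas 4 and 5 give
$$\alpha\ge\frac{cn^{-3/4}r^{-1/2}}{3\sqrt n/K+6/k}\ge\frac{ck}{n^{5/4}\sqrt r}.$$
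Substituting the bounds on $n$ and $r$ proves the theorem. $\square$

### A.3 Centers for the Row Directions (Lemma 10)

Fix $L>0$. For maps $f,u:\operatorname{supp}\mu\to\mathbb R^k$ with $\|f\|\le L$ and $\|u\|\le1$ pointwise, define $B_f=\int f(y)y^\top d\mu(y)$, and define $B_u$ likewise. Then
$$\int\langle u(x),x-B_fx\rangle\,d\mu(x)=\operatorname{tr}B_u-\langle B_u,B_f\rangle .$$
For a given $u$, the choice $f=Lu$ makes this at most $\sqrt k\|B_u\|-L\|B_u\|^2\le k/(4L)$. By the minimax theorem, a single $f$ works for all $u$. That is,
$$\int\|x-B_fx\|\,d\mu(x)\le k/(4L).$$

By Carathéodory's theorem, there is a probability measure $\mu'$ on at most $k^2+2$ points of $\operatorname{supp}\mu$ such that
$$B_f=\int f(y)y^\top d\mu'(y),\qquad\iint|\langle x,y\rangle|\,d\mu(x)\,d\mu'(y)=\Gamma(\mu).$$
Let $s(x)$ be $\int|\langle x,y\rangle|\,d\mu'(y)$, rounded up to a multiple of $1/k$. By (1), $\int s\,d\mu\le2\Gamma(\mu)$.

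The point $B_fx$ lies in the convex hull of the vectors $\pm s(x)f(y)$ with $y\in\operatorname{supp}\mu'$. Sampling from this convex combination shows that some average of $t$ such vectors is within $s(x)L/\sqrt t$ of $B_fx$.

Let $\mathcal C$ consist of all these averages, for all scales $0,\frac1k,\dots,1$. Then $0\in\mathcal C$ and $|\mathcal C|\le(k+1)(2k^2+4)^t\le k^{6t}$. Moreover,
$$\int\operatorname{dist}(x,\mathcal C)\,d\mu\le\frac k{4L}+\frac{2L\Gamma(\mu)}{\sqrt t}.$$
Choosing $L$ to minimize the right side proves the lemma. $\square$

### A.4 Absolute Means from Moments (Lemma 11)

The case $\delta=0$ is immediate. Otherwise, let $T=1/(2\delta)$ and
$$g(u)=\frac2\pi\int_0^T\frac{1-\cos su}{s^2}\,ds .$$
With $T=\infty$, this expression would equal $|u|$. Hence $0\le g(u)\le|u|\le g(u)+3\delta$. Since $1-\cos x\ge x^2/3$ for $|x|\le1$, we also have $g(u)\ge\frac15\min\{|u|,Tu^2\}$. Therefore
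$$|u|\le5g(u)+\sqrt{10\delta g(u)}.$$

Expand the characteristic functions of $U-u_0$ and $U'-u_0$ through degree $2t-1$. Equality of moments gives, for $0\le s\le T$,
$$|\mathbb E\cos sU-\mathbb E\cos sU'|\le\frac{2(st\delta)^{2t}}{(2t)!}\le2\Big(\frac e4\Big)^{2t}\Big(\frac sT\Big)^{2t}\le2^{1-t}\Big(\frac sT\Big)^2 .$$
Integrating yields $\mathbb Eg(U')\le\mathbb Eg(U)+3\cdot2^{-t}\delta\le G$. The two upper bounds on $|u|$, together with Jensen's inequality, finish the proof. $\square$

### A.5 The Local Moment Regularizer (Theorem 9)

**Linear maps.** Say that a matrix $A$ *preserves* a vector $w$ if $\frac12\|w\|\le\|Aw\|\le2\|w\|$. Let $m=\lceil Ct\log k\rceil$. An $m\times k$ matrix with independent $N(0,1/m)$ entries fails to preserve a fixed vector with probability at most $k^{-8t}/2$.

Each failure event is a union of two halfspaces in the variable $A^\top A$, so these events form a class of VC dimension $O(k^2)$. For $J$ independent samples, the expected uniform deviation of their empirical frequencies is thus $O(k/\sqrt J)$. We may therefore fix matrices $A_1,\dots,A_J$, with $J\le Ck^{16t+2}$, such that every vector is preserved by all but a fraction $k^{-8t}$ of them.

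**Caches.** Choose a continuous partition of unity $\psi_0,\dots,\psi_Q$ on $\mathbb R^m$, with $Q\le(Ck)^m$, as follows. The function $\psi_0$ vanishes on the closed ball of radius 2, and every other $\psi_q$ has support of diameter at most $1/k$. For each $i$, each $q$, and each monomial $g$ of degree at most $2t$, cache the row sum of
$$p\mapsto\|p\|\,\psi_q(A_ix)\,g(x),\qquad x=p/\|p\|,$$
with value 0 at $p=0$. These functions are continuous, and their number is at most
$$J(Q+1)(k+1)^{2t}\le\exp(Ct\log^2k).$$

Define $R(P)$ as the supremum of $\Gamma(P')$ over all $P'$ with the same caches as $P$. Then $R\ge\Gamma$. The caches determine $\sum_j\|p_j\|$, so $R(0)=0$. For $P\ne0$, we may normalize the measures associated with $P$ and $P'$ by their common mass. Call the resulting probability measures $\mu$ and $\nu$. It remains to bound $\Gamma(\nu)/\Gamma(\mu)$.

**The groups have small radii.** Take $\mathcal C$ from Lemma 10 for $\mu$, and write $\rho(x)=\operatorname{dist}(x,\mathcal C)\le1$. Call $x$ *good* for $A$ if $A$ preserves $x-y$ for every $y\in\mathcal C$, and *bad* otherwise. By averaging, there is a matrix $A=A_i$ whose bad points have $\mu$-mass at most $k^{-2t}$. Fix this matrix.

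Weighting by $\psi_q(Ax)$ decomposes the two measures as
$$\mu=\sum_qw_q\mu_q,\qquad\nu=\sum_qw_q\nu_q,$$
where we omit zero weights. Because the caches agree, the weights are the same in both sums, and the probability measures $\mu_q,\nu_q$ have equal moments through degree $2t$. Let $\beta_q$ be the $\mu_q$-mass of the bad points.

If $\beta_q=1$, put $c_q=0$. Otherwise $q\ne0$, because $0\in\mathcal C$ forces $\|Ax\|\le2$ at good points. In this case, choose a good point $x_q\in\operatorname{supp}\mu_q$ with least $\rho$, and let $c_q$ be a nearest center to $x_q$. Every good $x\in\operatorname{supp}\mu_q$ then satisfies
$$\|x-c_q\|\le2\|A(x-c_q)\|\le\frac2k+2\|A(x_q-c_q)\|\le\frac2k+4\rho(x_q).$$
The choice of $x_q$ also gives $\rho(x_q)\le\int\rho\,d\mu_q+\beta_q$.

In both cases $\|c_q\|\le2$, so bad points are within distance 3 of $c_q$. Therefore
$$r_q:=\Big(\int\|x-c_q\|^{2t}d\mu_q\Big)^{1/(2t)}\le4\int\rho\,d\mu_q+\frac2k+7\beta_q^{1/(2t)}.$$
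By concavity, $\sum_qw_q\beta_q^{1/(2t)}\le1/k$. Lemma 10, (1) and $t\le k^4$ now give
$$\sum_qw_qr_q\le4\sqrt{2k\Gamma(\mu)}\,t^{-1/4}+\frac9k\le15\,k\,t^{-1/4}\,\Gamma(\mu). \tag{9}$$

**Comparison of the penalties.** For a pair of groups $(q,q')$, let $U$ be $\langle x,y\rangle$ under $\mu_q\otimes\mu_{q'}$. Let $U'$ be the same quantity under $\nu_q\otimes\nu_{q'}$. Their moments agree through order $2t$, and
$$|\langle x,y\rangle-\langle c_q,c_{q'}\rangle|\le\|x-c_q\|+2\|y-c_{q'}\|.$$
Thus Lemma 11 applies with $\delta=(r_q+2r_{q'})/t$.

Average its conclusions with weights $w_qw_{q'}$, and denote averages by bars. By (9) and $2^{-t}D\le1$,
$$\bar\delta\le45D\,\Gamma(\mu),\qquad\bar G=\Gamma(\mu)+3\cdot2^{-t}\bar\delta\le136\,\Gamma(\mu).$$
The first conclusion of Lemma 11 gives $\Gamma(\nu)\le(1+270D)\Gamma(\mu)$. The second, with Cauchy–Schwarz, gives
$$\Gamma(\nu)\le5\bar G+\sqrt{10\bar G\bar\delta}\le C(1+\sqrt D)\Gamma(\mu).$$
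Use the first bound when $D\le1$ and the second when $D>1$. $\square$

### A.6 The Full Trade-off (Theorem 2 and Corollary 3)

**Lower bound in Theorem 2.** If $M\le k^4$, Theorem 6 gives $\alpha(k,M)\ge2$ for large $k$. Hence $\alpha(k,M)-1\ge\alpha(k,M)/2$, and Theorems 6 and 7 control the two terms of $H$. If $M>k^4$, the first term of $H$ is at most $k^{-1/2}$, while the second is at least $ck^{-1/4}$. Theorem 6 then suffices.

**Upper bound in Theorem 2.** Let $t=\lfloor\log M/(C\log^2k)\rfloor$, with $C$ from Theorem 9. If $t\ge\log_2k$, that theorem applies with $D\le C(\log k)^{5/2}\Delta$.

Otherwise $\log(kM)\le C\log^3k$, so $\Delta\ge1$ and $\sqrt k\le C(\log k)^{15/8}\sqrt\Delta$. Use CS if $M<k$, and Theorem 8 with $r=\min\{k,\lfloor M/k\rfloor\}$ if $M\ge k$. The distortion is at most $C(k/\sqrt{1+M/k}+\sqrt k)$, as required.

**Corollary 3.** In both cases, $(\log k)^{8/5}\le T\le k$. Theorem 9 with $t=\lceil CT\rceil$ gives the upper bound. The lower bound is immediate if $M>e^{ck}$. Otherwise, Theorem 6 forces $\Delta\le C\alpha^2$ in the first case and $\Delta\le C\varepsilon$ in the second. Hence $\log(kM)\ge cT$, and the term $\log k$ can be absorbed for large $k$. $\square$
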